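# How Many Adjoint Solves Match the Greedy Guarantee for Combinatorial Dynamical Systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the choice of at most $k$ out of $m$ binary actuators in a dynamical system whose relaxed payoff is increasing and has diminishing returns. The one-shot method of Yang, Burden, Rajagopal, Sastry and Tomlin needs a single adjoint solve, but certifies only an a posteriori ratio $\hat\rho$, which may be tiny. Greedy methods guarantee the ratio $1-1/e$, but any method based on payoff values needs nearly $m$ simulations. We determine the cost of the greedy guarantee when adjoint information is available. For every fixed ratio below $1-1/e$, on the order of
$$\frac mk\cdot\frac{\log(1/\hat\rho)}{\log\log(1/\hat\rho)}$$
forward and adjoint solves suffice. This order is also necessary in the worst case, provided that $k/m$ and $\hat\rho$ are below a constant and $\hat\rho\ge2^{-k}$. The saving requires convex combinations of vector fields to be simulated: with derivatives at binary points only, nearly $m$ solves remain necessary. The results apply to a class of nonlinear cooperative systems that includes interdependent refrigeration units.

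## I. Introduction

An operator who selects loads or actuators in a large network usually evaluates each candidate decision by integrating a system of differential equations. The number of these simulations is therefore a natural measure of the cost of an optimization method.

Yang et al. [1] call such a system, with binary decisions that are constant in time, a *combinatorial dynamical system*. They define a *nonstandard derivative* of its payoff by mixing vector fields, and they obtain all $m$ entries from one adjoint solve. Under an $l_0$-norm constraint, their one-shot algorithm switches on the $k$ actuators with the largest entries. It then reports a certified suboptimality coefficient $\hat\rho$. They compare it with the greedy algorithm, which guarantees $1-1/e$ for monotone submodular payoffs [2] but uses about $mk$ simulations.

We ask how many forward and adjoint solves are needed to raise the certificate $\hat\rho$ to the greedy guarantee. The difficulty is that a derivative describes an infinitesimal use of an actuator, and it can overstate the effect of full use by any factor. The key idea is to switch on a random batch of actuators gradually and to integrate the derivative along the way. A few simulations then test a number of actuators proportional to $k$.

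Our first contribution is a procedure that divides the payoff of a batch among its members. It uses on the order of
$$\Lambda(\hat\rho):=\frac{\ln(16/\hat\rho)}{\ln\ln(16/\hat\rho)}$$
simulations, whatever the size of the batch. The second is an algorithm that attains the ratio $1-1/e-\epsilon$ with $O_\epsilon(\frac mk\Lambda(\hat\rho))$ simulations. Throughout, $O_\epsilon$ hides a factor polynomial in $1/\epsilon$. The bound contains no factor $\log m$ and no smoothness constant, and it does not require concavity. If $k/m$ and $\hat\rho$ are bounded below, it is independent of the size of the network. The third contribution is a matching lower bound for all randomized algorithms.

With payoff values alone, the best algorithms use $O_\epsilon(m)$ evaluations [3]–[5]. Peng and Rubinstein [6], strengthening [4], [5], showed that $\tilde\Omega(m)$ evaluations are necessary. Our upper bound passes this barrier by a factor of nearly $k$ when $\hat\rho$ is not extremely small.

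Gradient methods can maximize a continuous function with diminishing returns [7]. They solve the binary problem when the relaxation can be rounded with little loss, as for the multilinear extension [8] and certain concave extensions [9], [10]. The relaxation supplied by a dynamical system need not have this property (Example 1).

Integrating a gradient to divide a payoff is the method of Aumann and Shapley [11], also known as integrated gradients [12]. The closest algorithm to ours is that of Axiotis et al. [13], who use integrated gradients adaptively for subset selection. To our knowledge, no approximation ratio with a sublinear query bound was known for that approach. We also borrow thresholds from [14], filtering against random batches from [15], and the estimate of the optimal value from [4], [5]. The use of communication complexity for the lower bound follows [6].

Section II specifies the problem. Section III constructs the payoff shares, and Section IV gives the algorithm. Section V proves the lower bound. Section VI treats cooperative systems and direct load control.

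## II. Problem Setting

Consider a system and a running payoff that are additive in $\alpha\in\{0,1\}^m$:
$$\dot x=f(x,\alpha)=f_0(x)+\sum_{i=1}^m\alpha_if_i(x),\qquad r(x,\alpha)=r_0(x)+\sum_{i=1}^m\alpha_ir_i(x).$$
The initial state is fixed, and the payoff is
$$J(\alpha)=\int_0^Tr(x^\alpha(t),\alpha)\,dt+q(x^\alpha(T)).$$
Replacing $\alpha$ by $p\in[0,1]^m$ gives the *reformulated payoff* $\hat J(p)$ of [1, Theorem 3]. If $\lambda^p$ denotes the adjoint state, then
$$\partial_i\hat J(p)=\int_0^T\big(f_i(x^p)^\top\lambda^p+r_i(x^p)\big)\,dt .$$
At binary points, $\hat J=J$ and $\nabla\hat J$ is the nonstandard derivative. Points on a segment between two binary points give the variational systems of [1].

**Definition 1.** A *simulation* at $p\in[0,1]^m$ is one forward and one adjoint solve. It returns $\hat J(p)$ and $\nabla\hat J(p)$ exactly. An algorithm learns about the system only through simulations, at points that it may choose adaptively anywhere in the cube.

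**Assumption 1.** The function $\hat J$ is continuously differentiable and normalized by $\hat J(0)=0$. Moreover, $0\le\nabla\hat J(p')\le\nabla\hat J(p)$ whenever $p\le p'$, where inequalities are entry-wise.

Our algorithm uses nothing else about $\hat J$. It therefore also applies to the standard derivative of [1], without additivity, whenever that relaxation satisfies Assumption 1.

We identify $S\subseteq[m]=\{1,\dots,m\}$ with its indicator vector $\mathbf 1_S$. We write $J(A\mid S)=J(S\cup A)-J(S)$, $R-i=R\setminus\{i\}$, and $a(A)=\sum_{i\in A}a_i$ for a vector $a$. Under Assumption 1, $J$ is monotone and submodular. For $1\le k\le m$, the problem is to approximate
$$\mathrm{OPT}:=\max_{|S|\le k}J(S).$$
Let $S^\star$ be a maximizer.

Put $g=\nabla\hat J(0)$. We assume $g\ne0$, since otherwise $J\equiv0$. The one-shot solution $S_0$, linearized at $0$, consists of $k$ indices with the largest $g_i$. Its coefficient in [1, Theorem 2] is
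$$\hat\rho=J(S_0)/g(S_0)\in(0,1].$$
Two simulations determine $\hat\rho$, and
$$\hat\rho\,\mathrm{OPT}\le\hat\rho\,g(S^\star)\le J(S_0)\le\mathrm{OPT}.\tag{1}$$

Our examples use the system
$$\dot x=\alpha,\qquad x(0)=0,\qquad T=1,\qquad r=0,\tag{2}$$
for which $\hat J=q$. For $z>0$, define
$$\operatorname{cap}_z(s)=\int_0^s\min\{1,(2-u/z)^+\}\,du .$$
This function is $C^1$ and concave in $s$, and nondecreasing in both $s$ and $z$. It equals $s$ for $s\le z$ and $3z/2$ for $s\ge2z$.

**Example 1 (Solving the relaxation does not suffice).** Let $m\ge3k$ and $z=k/(m-k)$. In (2), take
$$q(x)=2\sum_{i\le m-k}\operatorname{cap}_z(x_i)+\sum_{i>m-k}x_i .$$
Then $\mathrm{OPT}\ge k$. The one-shot solution uses only the first $m-k$ actuators, and so does every maximizer of $\hat J$ subject to $\sum_ip_i\le k$. Any $k$ of these actuators are worth $3kz$, a vanishing fraction of $\mathrm{OPT}$ as $k/m\to0$.

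## III. Payoff Shares from Variational Systems

Fix $0<\epsilon\le1/20$, and set
$$\mu_0=\epsilon\hat\rho,\qquad L=\ln(1/\mu_0).$$
Then $L>e$ and $L/\ln L=O_\epsilon(\Lambda(\hat\rho))$.

Suppose that the actuators in $S$ are on and that a batch $R$ is to be tested. We seek shares that never overstate the value of a subset of $R$. Each actuator should also receive nearly its marginal payoff when it is added last.

**Lemma 1.** Suppose that Assumption 1 holds. Let $S$ and $R$ be disjoint, and let $0<\delta<1$. There is a nonrandom vector $a\in\mathbb R_{\ge0}^R$ such that
$$a(U)\le J(U\mid S)\quad\text{for all }U\subseteq R,\tag{3}$$
$$a_i\ge(1-\epsilon)\big[J(i\mid S\cup(R-i))-\mu_0g_i\big]\quad\text{for all }i\in R.\tag{4}$$
Furthermore, an estimate $\tilde a$ with $\Pr(|\tilde a_i-a_i|>\epsilon a_i)\le\delta$ for each $i$ can be computed from
$$O_\epsilon\Big(\min\Big\{L,\ \frac L{\ln L}+\sqrt L\,\ln\frac2\delta\Big\}\Big)$$
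simulations.

*Proof.* For an integer $W\ge1$, let $\omega=e^{L/W}$, $\mu_j=\mu_0\omega^j$ for $0\le j\le W$, and $\mu_{-1}=0$. Thus $\mu_W=1$. From $W+1$ simulations we obtain all the numbers $\gamma_{ij}=\partial_i\hat J(\mathbf 1_S+\mu_j\mathbf 1_R)$.

Let $h_i$ be the nonincreasing step function equal to $\gamma_{ij}$ on $[\mu_j,\mu_{j+1})$, and put
$$\ell_i=\sum_{j=0}^W(\mu_j-\mu_{j-1})\gamma_{ij},\qquad B_i=\int_{\mu_0}^1h_i(\mu)\,d\mu .$$
Since $\mu_{j+1}-\mu_j\le\omega(\mu_j-\mu_{j-1})$, we have $B_i\le\omega\ell_i$.

The vector $\ell$ satisfies (3). Indeed, $\gamma_{ij}\le\partial_i\hat J(\mathbf 1_S+\mu\mathbf 1_U)$ for $\mu\le\mu_j$. Summing over $i\in U$ and integrating over $\mu$ gives $\ell(U)\le J(U\mid S)$.

Next, let $\psi_i(\mu)=\partial_i\hat J(\mathbf 1_{S\cup(R-i)}+\mu\mathbf 1_i)$. Then $0\le\psi_i\le g_i$, and $\psi_i\le h_i$ on $[\mu_0,1)$. Hence
$$B_i\ge\int_{\mu_0}^1\psi_i\,d\mu\ge J(i\mid S\cup(R-i))-\mu_0g_i.\tag{5}$$
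For the first bound, take $W=\lceil L/\epsilon\rceil$ and $a=\tilde a=\ell$. Then $\ell_i\ge e^{-\epsilon}B_i\ge(1-\epsilon)B_i$, which gives (4).

For the second bound, take $W=\lceil4L/\ln L\rceil$, so that $\omega\le L^{1/4}$. We now switch on each actuator at its own speed. For $u\in[0,1]$, let $y_i(u)$ be the least $\mu\ge\mu_0$ with $\int_{\mu_0}^\mu h_i=uB_i$. The function $y_i$ is continuous, piecewise linear and nondecreasing, and $y_i'(u)h_i(y_i(u))=B_i$ almost everywhere. Set $y_i=0$ for $i\notin R$, and define
$$X_i(u)=\min\big\{y_i'(u)\,\partial_i\hat J(\mathbf 1_S+y(u)),\ B_i\big\},\qquad I_i=\int_0^1X_i(u)\,du .$$

Let $y_U$ be $y$ with the entries outside $U$ set to zero. By Assumption 1,
$$I(U)\le\int_0^1\frac d{du}\hat J(\mathbf 1_S+y_U(u))\,du\le J(U\mid S).$$
Both terms in the minimum defining $X_i$ are at least $y_i'\psi_i(y_i)$. Moreover, $h_i$ vanishes beyond $y_i(1)$, and so does $\psi_i$. Therefore $I_i\ge\int_{\mu_0}^1\psi_i\,d\mu$. In view of (5), the vector $a=\epsilon\ell+(1-\epsilon)I$ satisfies (3) and (4).

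One simulation at a uniformly random $u$ gives $X_i(u)$ for every $i$. Define $\tilde a$ by replacing $I$ with the mean of $\lceil\omega^2\epsilon^{-4}\ln(2/\delta)\rceil$ independent samples. Since $0\le X_i\le\omega\ell_i\le\omega a_i/\epsilon$, Hoeffding's inequality gives the stated accuracy. We use whichever of the two procedures is cheaper. ∎

## IV. Algorithms

If $k<1/\epsilon$, the greedy algorithm uses at most $mk\le\epsilon^{-2}m/k$ simulations, and we run it. Hence assume $k\ge1/\epsilon$.

### A. Selection from a Batch

Fix a current set $S$ and a threshold $\tau>0$. Define the *profit* of a set and the *surplus* of an actuator by
$$\pi(A)=J(A\mid S)-\tau|A|,\qquad s_i(A)=\big[J(i\mid S\cup A)-\mu_0g_i-(1+6\epsilon)\tau\big]^+.$$
The surplus is nonincreasing in $A$, and it is zero if $i\in S\cup A$.

The procedure $\mathrm{Select}(R,\delta)$ computes $\tilde a$ by Lemma 1 and returns the indices with $\tilde a_i\ge(1+3\epsilon)\tau$. If there are more than $k$ of them, it keeps the $k$ with the largest $\tilde a_i$.

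**Lemma 2.** Suppose that $\delta\le1/8$ and $\delta|R|\le k/8$. Then $U=\mathrm{Select}(R,\delta)$ satisfies
$$\mathbb E\,\pi(U)\ge\tfrac12\sum_{i\in S^\star\cap R}s_i(R-i)-\tau\delta|R|.\tag{6}$$
If also $|R|\le k$, then each $i\in R$ with $s_i(R-i)>0$ belongs to $U$ with probability at least $1/2$, and
$$\mathbb E\,\pi(U)\ge\epsilon\tau\,\mathbb E|U|-2\tau\delta|R|.\tag{7}$$

*Proof.* Let $Z=\{i:|\tilde a_i-a_i|>\epsilon a_i\}$, so that $\mathbb E|Z|\le\delta|R|$. Put $\Delta_i=\tilde a_i-(1+3\epsilon)\tau$. For $i\notin Z$ we have $a_i-\tau\ge\epsilon\tau+\Delta_i/(1+\epsilon)$. By (3),
$$\pi(U)\ge\sum_{i\in U}(a_i-\tau)\ge\epsilon\tau|U\setminus Z|+\frac{\Delta(U\setminus Z)}{1+\epsilon}-\tau|Z|.\tag{8}$$
This proves (7), because $\Delta\ge0$ on $U$.

Suppose that $i\notin Z$ and $s_i(R-i)>0$. Then (4) and $(1-\epsilon)^2(1+6\epsilon)\ge1+3\epsilon$ give
$$\Delta_i\ge(1-\epsilon)^2s_i(R-i).\tag{9}$$
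Such an index is selected when $|R|\le k$, which proves the probability claim.

Finally, let $G=\{i\in(S^\star\cap R)\setminus Z:s_i(R-i)>0\}$, so that $|G|\le k$. If $|U|<k$, then $G\subseteq U$. Otherwise, $U\setminus Z$ has at least $k-|Z|$ elements, and these have the largest $\Delta_i$ in $R\setminus Z$. In both cases,
$$\Delta(U\setminus Z)\ge(1-|Z|/k)^+\Delta(G).$$
For each $i\in R$,
$$\mathbb E\big[(1-|Z|/k)^+\,1_{\{i\notin Z\}}\big]\ge1-\delta|R|/k-\delta\ge3/4.$$
Now (8) and (9) yield (6), since $\frac34(1-\epsilon)^2/(1+\epsilon)\ge\frac12$. ∎

### B. Pooling of Batches

To make false selections negligible in a single test, $\delta$ would have to be of order $k/m$. This would introduce a factor $\log(m/k)$. We avoid it by screening several batches cheaply and then testing their survivors together. Set
$$b=\lfloor\epsilon k\rfloor,\qquad M=\min\big\{\lceil\ln L\rceil,\lfloor\sqrt{m/k}\rfloor\big\},\qquad\beta=\frac{bM}{4m}.$$

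**Algorithm 1:** $\mathrm{Round}(S,\tau)$

1. Independently for $j=1,\dots,M$, draw $b$ indices uniformly from $[m]$ with replacement. Let $R_j$ be the set of drawn indices outside $S$, and let $P_j=\mathrm{Select}(R_j,\epsilon/(2M))$.
2. Let $P=\bigcup_jP_j$ and $P'=\mathrm{Select}(P,\epsilon k/(4m))$.
3. Return the set of largest profit among $\emptyset$, $R_1$, $P_1$ and $P'$.

**Lemma 3.** A round uses $O_\epsilon(ML/\ln L)$ simulations. Its output $U$ always satisfies $|U|\le k$ and $J(U\mid S)\ge\tau|U|$. Moreover,
$$\mathbb E\,J(U\mid S)\ge\frac\beta2\Big[(1-\epsilon)\mathrm{OPT}-J(S)-(1+9\epsilon)k\tau\Big].\tag{10}$$

The proof is in Appendix A.

### C. Suboptimality Bound

Let $N=\lceil4/(\beta\epsilon^2)\rceil$.

**Algorithm 2:** $l_0$-norm constrained maximization

1. *Initialization.* Compute $S_0$ and $\hat\rho$.
2. *Estimation.* Starting from $S=S_0$, repeat $S\leftarrow S\cup\mathrm{Round}(S,J(S)/k)$ for $N$ rounds. Set $V=J(S)$.
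3. *Construction.* For each $v=j\epsilon V/4$ with $1\le j\le\lceil12/\epsilon\rceil$, start from $S=\emptyset$. While $|S|<k$ and $J(S)<v$, and for at most $N$ rounds:
   - let $U=\mathrm{Round}(S,(v-J(S))/k)$;
   - if $|S|+|U|>k$, trim $U$ to a uniformly random subset of size $k-|S|$;
   - set $S\leftarrow S\cup U$.
4. Return the best set constructed in Step 3.

**Theorem 1 (Performance Guarantee).** Suppose that Assumption 1 holds. Algorithm 2 uses $O_\epsilon(\frac mk\Lambda(\hat\rho))$ simulations and returns a set $S$ with $|S|\le k$ and
$$\mathbb E\,J(S)\ge(1-1/e-9\epsilon)\,\mathrm{OPT}.$$

*Proof.* Since $b\ge\epsilon k/2$, there are $O(N/\epsilon)=O(m/(\epsilon^4kM))$ rounds. Lemma 3 then gives the number of simulations.

We use the following observation twice. Suppose that, before some stopping time, each round starts with $J(S)\le\mathrm{OPT}$ and with the bracket in (10) at least $\epsilon\,\mathrm{OPT}$. Each such round gains at least $\beta\epsilon\,\mathrm{OPT}/2$ in conditional expectation. These rounds gain at most $2\,\mathrm{OPT}$ in total, because the last one adds at most $k$ indices. Their expected number is thus at most $4/(\beta\epsilon)$. By Markov's inequality, the stopping time is reached within $N$ rounds with probability at least $1-\epsilon$.

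In Step 2, the bracket is at least $(\frac13-4\epsilon)\mathrm{OPT}\ge\epsilon\,\mathrm{OPT}$ while $J(S)<\mathrm{OPT}/3$. Hence $V\ge\mathrm{OPT}/3$ with probability at least $1-\epsilon$.

We also always have $V\le4\,\mathrm{OPT}$. This follows from subadditivity if Step 2 adds fewer than $k$ indices. Otherwise, let $S'$ be the last iterate after which at least $k$ indices are added. At most $2k$ are added after it, so $V\le J(S')+2\,\mathrm{OPT}$. Each round multiplies $J(S)$ by at least $1+|U|/k$, so $V\ge2J(S')$. The two inequalities give the claim.

Suppose now that $V\ge\mathrm{OPT}/3$. Then some $v$ in Step 3 lies between $(1-12\epsilon)\mathrm{OPT}$ and $(1-11\epsilon)\mathrm{OPT}$. For this $v$, the bracket is at least
$$(1-\epsilon)\mathrm{OPT}-(1+9\epsilon)v\ge\epsilon\,\mathrm{OPT}.$$
Apply the observation to the sets before trimming, which can occur only in the last round. With probability at least $1-\epsilon$, the run reaches $J(S)\ge v$ or $|S|=k$.

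An untrimmed round satisfies
$$v-J(S\cup U)\le(1-|U|/k)(v-J(S))\le e^{-|U|/k}(v-J(S)).$$
A trimmed round satisfies the same inequality in expectation over the trimming. Indeed, by submodularity, a random subset of $U$ retains at least its proportional part of $J(U\mid S)$ in expectation. Either outcome therefore gives an expected payoff of at least $(1-1/e)v$. Finally,
$$(1-\epsilon)^2(1-12\epsilon)(1-1/e)\ge1-1/e-9\epsilon.\qquad∎$$

**Remark 1.** No polynomial-time algorithm achieves a constant ratio above $1-1/e$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This follows from [16], since $q$ in (2) can be the multilinear extension of a coverage function.

## V. Lower Bound and Comparison with Binary Linearization

**Theorem 2.** For every $c\in(0,1)$ there are $C,c',\rho_0>0$ with the following property. Let $m\ge Ck$ and $0<\rho\le\rho_0$. Suppose that a randomized algorithm uses at most $Q$ simulations. Suppose also that it returns a feasible $S$ with $\mathbb E\,J(S)\ge c\,\mathrm{OPT}$ whenever Assumption 1 holds and $\hat\rho\ge\rho$. Then
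$$Q\ge c'\min\Big\{\frac mk\Lambda(\rho),\ \frac m{\ln(2k)}\Big\}.$$
If the algorithm simulates only at binary points, then $Q\ge c'm/\ln(2k)$. Both statements hold already for the system (2) with concave $q$.

For (2), the state is $tp$ and the adjoint state is $\nabla q(p)$. Access to the complete trajectories would therefore not help. The statement about binary points is in essence a value-query bound like that of [6].

We use the following known result.

**Proposition 1 (Set disjointness [17]; public coins by [18]).** Fix $d\ge2$. Each of $d$ players holds a subset of a universe of size $\nu$. Either the subsets are pairwise disjoint, or one element belongs to all of them and they are otherwise disjoint. Any public-coin blackboard protocol that distinguishes the two cases with error at most $1/5$ writes $\Omega_d(\nu)$ bits in the worst case.

### A. A Family of Payoffs

The idea is to hide the quality of each actuator at a random scale of its mixing weight. Let $d=\lceil6/c\rceil$ and $\rho_0=1/(2d+2)$. Let $W\ge1$ be the largest integer with $(2dW+2)^W\le1/\rho$. Then $W=\Omega_c(\Lambda(\rho))$.

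Put $\sigma=2dW+2$ and $z_w=\sigma^{w-W}$ for $0\le w\le W$. Define
$$\phi(s)=\frac{\operatorname{cap}_{z_0}(s)}{z_0}+\sum_{w=1}^W\frac{\operatorname{cap}_{z_{w-1}}(s)}{Wz_{w-1}},\qquad
\chi_w(s)=\frac{\operatorname{cap}_{z_w/2}(s)-\operatorname{cap}_{z_{w-1}}(s)}{dWz_{w-1}}.$$
We have $\phi(1)=3$, $\phi'(0)\le2\sigma^W$, and $\phi(s)\ge1$ for $s\ge z_0$. The function $\chi_w$ is nonnegative. It equals $0$ for $s\le z_{w-1}$ and $3/2$ for $s\ge z_w$.

Given qualities $v_i\in\{0,\dots,d\}$ and scales $w_i\in[W]$, set
$$q(x)=\operatorname{cap}_{3dk}\Big(\sum_{i=1}^m\big[\phi(x_i)+v_i\chi_{w_i}(x_i)\big]\Big).\tag{11}$$
Each bracket is a nonnegative combination of cap functions. Hence $q$ is concave and satisfies Assumption 1. For $|S|\le k$ the outer cap acts as the identity, so
$$J(S)=\sum_{i\in S}\big(3+\tfrac32v_i\big).\tag{12}$$
In particular, $\hat\rho\ge3k/(2k\sigma^W)\ge\rho$.

Call $i$ *active* at $p$ if $p_i\ge z_0$. If more than $6dk$ indices are active, the simulation is *saturated*: it returns the value $9dk/2$ and the gradient $0$.

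An unsaturated simulation *hits* $i$ if $z_{w_i-1}<p_i<z_{w_i}$. Its answer is determined by $p$, the hit indices with their pairs $(v_i,w_i)$, and the integer
$$\Sigma=\sum_{i:\,p_i\ge z_{w_i}}v_i\in\{0,\dots,6d^2k\}.$$

**Lemma 4.** Fix the qualities and the algorithm's random choices, and let the $w_i$ be independent and uniform on $[W]$. Set
$$H=\big\lceil12edkQ/W+Q\log_2(6d^2k+1)+\log_2(4/c)\big\rceil.$$
The probability that at least $H$ distinct indices are hit is at most $c/4$.

The proof is in Appendix B.

### B. Proof of Theorem 2

Take an instance of Proposition 1 with $\nu=m-k+1$. The players add the same $k-1$ new elements to all their subsets. With public coins, they permute the $m$ elements uniformly and draw independent uniform scales $w_i$. They let $v_i$ be the number of players holding $i$, and run the algorithm on (11) with public coins.

A saturated simulation needs no communication. For any other simulation, each player writes how many of its elements satisfy $p_i\ge z_{w_i}$. Each player also writes one membership bit for every index hit for the first time. This determines the answer.

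The players abort and answer "disjoint" as soon as $H$ distinct indices are hit. Otherwise, they write their membership bits for the output set $S$. They answer "intersecting" exactly when $S$ contains an original element held by everyone. The protocol never errs on disjoint inputs, and it writes
$$O_c\big(Q\ln(2k)+kQ/W+k\big)\tag{13}$$
bits.

On an intersecting input, exactly $k$ indices have $v_i=d$, and all others have $v_i\le1$. Let $K$ be the number of the former in $S$, for the run without aborting. By (12),
$$\tfrac92k+\tfrac32d\,\mathbb EK\ge\mathbb E\,J(S)\ge\tfrac32cdk .$$
Hence $\mathbb EK\ge ck/2$. Conditionally on $(v,w)$ and the algorithm's random choices, the original common element is uniform among these $k$ indices. It therefore lies in $S$ with probability at least $c/2$. By Lemma 4, the protocol finds it with probability at least $c/4$.

After $\lceil8/c\rceil$ independent repetitions, the error is at most $e^{-2}<1/5$. By Proposition 1, the expression in (13) is $\Omega_c(m-k+1)$. For sufficiently large $C$, it follows that
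$$Q\big(\ln(2k)+k/W\big)=\Omega_c(m),$$
which is the first claim. A binary point hits no index, so in that case the term $kQ/W$ is absent from (13). This gives the second claim. ∎

The function $\Lambda$ is decreasing, and $\Lambda(2^{-k})=\Theta(k/\ln(2k))$. Theorems 1 and 2 therefore combine as follows.

**Corollary 1.** Fix $0<c<1-1/e$, and let $m\ge Ck$ and $2^{-k}\le\rho\le\rho_0$. Over the systems satisfying Assumption 1 with $\hat\rho\ge\rho$, the least number of simulations that guarantees the ratio $c$ in expectation is
$$\Theta_c\Big(\frac mk\cdot\frac{\log(1/\rho)}{\log\log(1/\rho)}\Big).$$

For smaller $\rho$, Theorem 2 and the $O_\epsilon(m)$ algorithms of [3]–[5] determine the answer within a factor $\ln(2k)$.

## VI. Application to Direct Load Control

Assumption 1 can be verified without solving the system. The following criterion uses a standard comparison argument, of the kind applied to convexity in [19].

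**Proposition 2.** Suppose that $f$, $r$ and $q$ are $C^2$. Suppose that the following hold for all $p\in[0,1]^m$, on a set containing all the trajectories $x^p$.

1. The off-diagonal entries of $D_xf$ are nonnegative.
2. The quantities $f_i$ and $r_i$ for $i\ge1$, and $D_xr$ and $D_xq$, are entry-wise nonnegative.
3. All second partial derivatives in $(x,p)$ of $r$, of $q$ and of each entry of $f$ are nonpositive.

Then $\hat J-\hat J(0)$ satisfies Assumption 1.

*Proof.* The sensitivities $\zeta^i=\partial x^p/\partial p_i$ and $\zeta^{ij}=\partial^2x^p/\partial p_i\partial p_j$ start at zero and solve
$$\dot\zeta^i=D_xf\,\zeta^i+f_i,\qquad
\dot\zeta^{ij}=D_xf\,\zeta^{ij}+D_x^2f[\zeta^i,\zeta^j]+D_xf_i\,\zeta^j+D_xf_j\,\zeta^i .$$
By condition 1, the transition matrix is nonnegative. Hence $\zeta^i\ge0$ by condition 2, and then $\zeta^{ij}\le0$ by condition 3. The chain rule gives $\partial_i\hat J\ge0$ and $\partial_i\partial_j\hat J\le0$ for all $i$ and $j$. ∎

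Consider $m$ refrigerated rooms with temperatures
$$\dot x_i=-\kappa_{ii}(x_i-\theta_i)-\sum_j\kappa_{ij}(x_i-x_j)-\alpha_i\eta_i(x_i),\qquad\kappa_{ij}\ge0 .$$
A constant cooling rate $\eta_i>0$ gives the model of [1]. We may also take $\eta_i$ to be a positive multiple of $x_i-\theta^e$, where the evaporator temperature $\theta^e$ lies below all ambient and initial temperatures. In that case every $x_i$ stays above $\theta^e$.

Let $q=0$ and $r=-\sum_i\mathbf P_i(x_i)$, where each penalty $\mathbf P_i$ is $C^2$, convex and nondecreasing on the reachable temperatures. Proposition 2 applies to both models in the variable $-x$. This covers penalties for overheating. It covers the two-sided penalty of [1] when no room can fall below the middle of its desired range during the control step.

Suppose that a fixed fraction of the units may run and that each room has a bounded number of neighbors. With $N_T$ time steps, one simulation costs $O(mN_T)$. The integration work of Algorithm 2 is then $O_\epsilon(\Lambda(\hat\rho)\,mN_T)$, compared with $O_\epsilon(m^2N_T)$ for the algorithms of [3]–[5].

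**Remark 2.** If $\hat J$ is a polynomial of degree $D$, then $O_\epsilon(Dm/k)$ simulations suffice for every $\hat\rho$. Indeed, the shares $a_i=\int_0^1\partial_i\hat J(\mathbf 1_S+\mu\mathbf 1_R)\,d\mu$ satisfy (3) and (4), and Gauss quadrature computes them exactly from $\lceil D/2\rceil$ simulations. For linear dynamics with a quadratic payoff, one simulation at $\mu=1/2$ tests a whole batch.

## VII. Conclusion

We have determined the order of the number of forward and adjoint solves needed to match the greedy guarantee under an $l_0$-norm constraint. It depends only on $m/k$ and on the coefficient $\hat\rho$ that the one-shot method already reports. The mixed vector fields, introduced in [1] to define a derivative, must themselves be simulated to attain it.

The analysis assumes exact simulations and a monotone payoff, and we have not optimized the dependence on $\epsilon$. Nonmonotone payoffs and more general linear constraints remain open.

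## Appendix A: Proof of Lemma 3

Every candidate has at most $k$ elements, and the output has nonnegative profit. This gives the two deterministic claims.

Since $M\le\lceil\ln L\rceil$, each call in Step 1 costs $O_\epsilon(L/\ln L)$ by Lemma 1. If $M=\lceil\ln L\rceil$, Step 2 costs $O_\epsilon(L)=O_\epsilon(ML/\ln L)$. Otherwise $m/k\le\lceil\ln L\rceil^2$, and the second bound in Lemma 1 shows that Step 2 costs $O_\epsilon(L/\ln L)$. Step 3 needs four simulations.

Let $\Pi=\mathbb E\,\pi(U)$. It is at least the expected profit of each candidate, and at most $\mathbb E\,J(U\mid S)$. Lemma 2 applies to all calls of Select, because $|R_j|\le\epsilon k$ and $\frac{\epsilon k}{4m}|P|\le\beta\epsilon k\le k/8$. Conditioning on $P$ and using (6), we get
$$\Pi\ge\tfrac12\,\mathbb E\sum_{i\in S^\star\cap P}s_i(P-i)-\beta\epsilon k\tau.\tag{14}$$

Put $P_{-j}=\bigcup_{l\ne j}P_l$. Then
$$\sum_{i\in S^\star\cap P}s_i(P-i)\ge\sum_{j=1}^M\ \sum_{i\in S^\star\cap P_j}s_i\big((R_j-i)\cup P_{-j}\big).$$
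Indeed, an index that lies in several $P_j$ contributes zero on the right. An index that lies only in $P_j$ satisfies $P-i\subseteq(R_j-i)\cup P_{-j}$.

The $M$ inner sums have the same expectation, and $P_{-1}$ is independent of the first batch and its test. Condition on $R_1$ and $P_{-1}$. If $i\in R_1$ and $s_i((R_1-i)\cup P_{-1})>0$, then $s_i(R_1-i)>0$. By Lemma 2, $i\in P_1$ with probability at least $1/2$. Thus
$$\mathbb E\sum_{i\in S^\star\cap P}s_i(P-i)\ge\frac M2\,\mathbb E\sum_{i\in S^\star\cap R_1}s_i\big((R_1-i)\cup P_{-1}\big).\tag{15}$$

Let $\xi_1,\dots,\xi_b$ be the draws for $R_1$, and let $R^{(l)}=\{\xi_{l'}:l'\ne l\}\setminus S$. The sum on the right of (15) is at least
$$\sum_{l=1}^b1_{\{\xi_l\in S^\star\}}\,s_{\xi_l}\big(R^{(l)}\cup P_{-1}\big),$$
because repeated draws and draws in $S$ contribute zero here. The draw $\xi_l$ is uniform and independent of $R^{(l)}\cup P_{-1}$, which is a subset of $R_1\cup P$. The expectation of the last sum is therefore at least $\frac bm\,\mathbb E\sum_{i\in S^\star}s_i(R_1\cup P)$. Together with (14) and (15), this gives
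$$\Pi\ge\beta\Big[\mathbb E\sum_{i\in S^\star}s_i(R_1\cup P)-\epsilon k\tau\Big].\tag{16}$$

By (1), $\mu_0g(S^\star)\le\epsilon\,\mathrm{OPT}$. Monotonicity and submodularity then give
$$\sum_{i\in S^\star}s_i(R_1\cup P)\ge(1-\epsilon)\mathrm{OPT}-(1+6\epsilon)k\tau-J(S)-J(R_1\mid S)-\sum_{j=1}^MJ(P_j\mid S).$$
It remains to bound the last two terms. Since $R_1$ is a candidate,
$$\mathbb E\,J(R_1\mid S)\le\Pi+\epsilon k\tau.$$
Since $P_1$ is a candidate, (7) gives $\epsilon\tau\,\mathbb E|P_1|\le\Pi+\epsilon^2k\tau/M$. Hence
$$\sum_{j=1}^M\mathbb E\,J(P_j\mid S)\le M\big(\Pi+\tau\,\mathbb E|P_1|\big)\le M(1+1/\epsilon)\Pi+\epsilon k\tau .$$
Substituting these estimates into (16) yields
$$\Big(1+\frac{3\beta M}\epsilon\Big)\Pi\ge\beta\Big[(1-\epsilon)\mathrm{OPT}-J(S)-(1+9\epsilon)k\tau\Big].$$
Finally, $3\beta M/\epsilon\le kM^2/m\le1$ and $\Pi\ge0$. This proves (10). ∎

## Appendix B: Proof of Lemma 4

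Suppose that at least $H$ distinct indices are hit. Order the first-time hits by simulation, and then by index. Form a *record* consisting of:

- the integers $\Sigma$ of the $Q$ simulations, with $0$ for a saturated or unused simulation;
- for each of the first $H$ first-time hits, the number of its simulation and its rank among the indices active in that simulation.

There are at most $(6d^2k+1)^Q\binom{6dkQ}H$ records.

A record allows us to replay the algorithm up to the $H$th first-time hit without knowing $w$. Inductively, the earlier answers determine the next point $p$. The record identifies each newly hit index $i$, and $p_i$ then determines $w_i$. The scales of previously hit indices are already known, so we also know which of them are hit again. The qualities are fixed, and $\Sigma$ is recorded. Hence the answer at $p$ is determined, unless the $H$th hit has been reached.

Thus a record specifies $H$ distinct indices together with their scales. It occurs with probability at most $W^{-H}$. By the union bound and the choice of $H$, the probability in question is at most
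$$(6d^2k+1)^Q\Big(\frac{6edkQ}{HW}\Big)^H\le(6d^2k+1)^Q\,2^{-H}\le\frac c4.\qquad∎$$
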